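# Elastic-net multiple kernel learning and convex quadratically constrained programming at the cost of reading the data and inverting a matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that learning a combination of $Q$ kernels on $N$ examples under elastic-net constraints takes $\tilde O(QN^2+N^3)$ arithmetic operations. Up to logarithmic factors, this is the cost of adding the Gram matrices and factorising the sum. The accuracy enters only through logarithms, and nothing is assumed about conditioning. The bound follows from a general result: a convex program with $m$ quadratic constraints in $n$ variables can be solved deterministically in $\tilde O(mn^2+n^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. This is the size of the dense input plus the cost of one linear system. It improves the classical interior-point bound by a factor of $\sqrt m$.

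## 1 Introduction

This paper asks how much more it costs to learn a kernel than to use a fixed one. See Lanckriet et al. (2004) and Kloft et al. (2011) for background on multiple kernel learning (MKL), and Yang et al. (2011) for the model with elastic-net constraints on the kernel weights.

Xu et al. (2010) and Citi (2015) give simple algorithms that alternate between a support vector machine (SVM) and a cheap update of the weights. Each of their iterations reads all the Gram matrices and trains a new SVM, and Citi gives no bound on the number of iterations. Interior-point methods have such a bound, because MKL is essentially a convex quadratically constrained quadratic program (QCQP). However, with $m$ constraints they make about $\sqrt m$ passes over the matrices and as many factorisations (Jarre, 1991; Nesterov and Nemirovskii, 1994). The corresponding overhead has been removed for linear programs (Cohen et al., 2019), but those techniques update one low-rank constraint at a time. Changing the weight of a single kernel is already a full-rank update.

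The algorithm presented here removes the overhead for every dense convex QCQP (Theorem 2). On average it processes each matrix a polylogarithmic number of times, and it inverts a polylogarithmic number of matrices. Learning the kernel therefore costs, up to logarithms, no more than forming and factorising the average kernel (Theorem 1).

Section 2 reduces elastic-net MKL to a general optimisation problem. Section 3 solves that problem by a sequence of re-centring steps, and Section 4 shows how to perform them efficiently. Section 5 compares the result with existing bounds and credits the ideas it uses. Section 6 discusses its scope.

### 1.1 Notation

For a real number $z$, $[z]_+=\max(z,0)$. The symbol $\mathbf 1$ is the all-ones vector, $\circ$ is the componentwise product, and $\preceq$ is the positive semidefinite order. For $H\succeq0$, let
$$\|h\|_H=(h^{\mathsf T}Hh)^{1/2},\qquad \|e\|_H^*=\sup\{e^{\mathsf T}h:\|h\|_H\le1\}\in[0,\infty].$$
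By the Cauchy–Schwarz inequality,
$$H\succeq\sum_kH_k\quad\Longrightarrow\quad\Big\|\sum_ke_k\Big\|_H^*\le\Big(\sum_k(\|e_k\|^*_{H_k})^2\Big)^{1/2}.\tag{1}$$

Costs count exact arithmetic operations, square roots and comparisons. The number $\omega\in(2,3]$ is any exponent for which $n\times n$ matrices can be multiplied, and hence inverted, in $O(n^\omega)$ operations (Strassen, 1969). Ordinary linear algebra corresponds to $\omega=3$. The notation $\tilde O$ hides factors polylogarithmic in the dimensions, the magnitude of the data and the inverse accuracy.

## 2 Elastic-net constrained MKL problem

### 2.1 Formulation and main result

Consider examples $(x_\ell,y_\ell)_{\ell=1}^N$ with $y_\ell=\pm1$, and kernels $K_1,\dots,K_Q$ with Gram matrices $G_k\succeq0$ and Hilbert spaces $\mathcal H_k$. The problem is to minimise
$$\mathcal O(\theta,f,b)=\frac12\sum_k\frac{\|f_k\|^2}{\theta_k}+C\sum_\ell\mathcal L\Big(1-y_\ell\big(\textstyle\sum_kf_k(x_\ell)-b\big)\Big)$$
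over $f_k\in\mathcal H_k$, $b\in\mathbb R$ and $\theta\in\Theta$, where
$$\Theta=\{\theta\ge0:\pi(\theta)\le1\},\qquad\pi(\theta)=\eta\|\theta\|_1+(1-\eta)\|\theta\|_2^2,\qquad\eta\in[0,1].$$
If $\theta_k=0$, we require $f_k=0$ and set $0/0=0$. The objective is jointly convex. The loss is either the hinge loss $\mathcal L(z)=[z]_+$ or the square loss $\mathcal L(z)=z^2/2$.

Put $u_k(\alpha)=(\alpha\circ y)^{\mathsf T}G_k(\alpha\circ y)$. For the hinge loss, the SVM dual objective and its domain are
$$D(\alpha,\theta)=\mathbf 1^{\mathsf T}\alpha-\tfrac12\theta^{\mathsf T}u(\alpha),\qquad\mathcal A=\{\alpha\in[0,C]^N:y^{\mathsf T}\alpha=0\}.$$
For the square loss, subtract $\|\alpha\|_2^2/(2C)$ from $D$ and replace the box by the ball $\|\alpha\|_2\le2C\sqrt N$. In both cases weak duality shows that
$$\underline{\mathcal O}(\alpha)=\min_{\theta\in\Theta}D(\alpha,\theta),\qquad\alpha\in\mathcal A,$$
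is a lower bound on the optimal value. For the hinge loss, this is the bound used in the stopping rule of Citi (2015).

**Theorem 1.** *Let $B\ge1$ bound $C$, $1/C$ and the absolute values of the entries of all $G_k$. Let $\epsilon\in(0,1]$. A deterministic algorithm returns $\theta\in\Theta$, $f$, $b$ and $\alpha\in\mathcal A$ such that*
$$\mathcal O(\theta,f,b)-\underline{\mathcal O}(\alpha)\le\epsilon.$$
*Uniformly in $\eta$, and up to a factor polylogarithmic in $Z=2QNB/\epsilon$, its cost is:*

- *(a) $QN^2+N^3$ for the hinge loss;*
- *(b) $QN^2+N^\omega$ for the square loss;*
- *(c) $QN^2+\sqrt Q\,N^\omega+N^{5/2}$ for the hinge loss when $Q\le N$, with an alternative implementation.*

### 2.2 Subproblem for a fixed multiplier

The rest of this section derives Theorem 1 from Theorem 2 and Proposition 7 below. A quantity is called *polynomially bounded* if it is at most a fixed power of $Z$.

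Let $\sigma=\epsilon/3$ and $\lambda_{\max}=4QB^3N^2$, so that $u_k\le\lambda_{\max}/Q$ on $\mathcal A$. For $\lambda\in[0,\lambda_{\max}]$ put $\kappa=\sigma+2\lambda(1-\eta)$ and
$$\begin{aligned}F_\lambda(\alpha)&=-\min_{\theta\ge0}\Big\{D(\alpha,\theta)+\lambda\pi(\theta)+\frac\sigma2\|\theta\|_2^2\Big\}\\&=-D(\alpha,0)+\frac1{2\kappa}\sum_k\big[\tfrac12u_k(\alpha)-\lambda\eta\big]_+^2.\end{aligned}\tag{2}$$
The minimum is attained at
$$\theta_k=\big[\tfrac12u_k(\alpha)-\lambda\eta\big]_+/\kappa,\tag{3}$$
and $\nabla F_\lambda(\alpha)=-\nabla_\alpha D(\alpha,\theta)$ for this $\theta$.

Minimising $F_\lambda$ over $\mathcal A$ is an instance of Theorem 2 with $N$ variables and polynomially bounded data. It involves $Q+3$ functions for the square loss. For the hinge loss it involves $Q+2N+3$, including a redundant ball constraint, and at most $Q+1$ of them are not affine.

Theorem 2 returns a point that violates the constraints by at most a prescribed $\xi$. This point can be moved into $\mathcal A$ by a displacement of length $O(N\xi)$:

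- For the hinge loss, clip to the box and scale down the class with the larger sum of coefficients.
- For the square loss, project onto the hyperplane and rescale into the ball.

The gradient of $F_\lambda$ and its Lipschitz constant are polynomially bounded near $\mathcal A$. Let $\Gamma\ge1$ be a polynomial bound on that Lipschitz constant times the squared diameter of $\mathcal A$. A suitable inverse polynomial $\xi$ gives $\alpha\in\mathcal A$ whose value is within $\sigma^2/(2\Gamma)$ of the minimum. Comparing $\alpha$ with $\alpha+(\sigma/\Gamma)(\alpha'-\alpha)$ then gives
$$\nabla_\alpha D(\alpha,\theta)^{\mathsf T}(\alpha'-\alpha)\le\sigma\qquad\text{for all }\alpha'\in\mathcal A,\tag{4}$$
with $\theta$ as in (3).

We next construct a classifier satisfying
$$\mathcal O(\theta,f,b)\le D(\alpha,\theta)+\sigma.\tag{5}$$
For the hinge loss, take $f_k=\theta_k\sum_\ell\alpha_\ell y_\ell K_k(x_\ell,\cdot)$. The vector $z=\nabla_\alpha D(\alpha,\theta)$ has entries $1-y_\ell\sum_kf_k(x_\ell)$. Linear programming duality and (4) give
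$$\min_bC\sum_\ell[z_\ell+y_\ell b]_+=\max_{\alpha'\in\mathcal A}z^{\mathsf T}\alpha'\le\mathbf 1^{\mathsf T}\alpha-\theta^{\mathsf T}u(\alpha)+\sigma.$$
The minimum is attained at one of $N$ breakpoints. Adding the regulariser, which equals $\frac12\theta^{\mathsf T}u(\alpha)$, proves (5).

For the square loss, compute the optimal classifier for $\theta$ by solving one linear system. Its value is the maximum of $D(\cdot,\theta)$ on the hyperplane $y^{\mathsf T}\alpha'=0$. The maximiser has $D\ge0$ and therefore lies in $\mathcal A$. Concavity and (4) now prove (5).

Every $\theta'\in\Theta$ has $\|\theta'\|_2\le1$. Comparing $\theta$ with such points in (2), and using (5), yields
$$\mathcal O(\theta,f,b)+\lambda(\pi(\theta)-1)\le\underline{\mathcal O}(\alpha)+\tfrac32\sigma.\tag{6}$$

### 2.3 Bisection and stopping condition

If the subproblem at $\lambda=0$ returns $\pi(\theta)\le1$, then (6) is the required guarantee. At $\lambda_{\max}$ it always returns $\pi(\theta)\le1$. Indeed, (3) gives $\theta=0$ if $\eta\ge1/2$, and $\theta_k\le1/(2Q)$ otherwise.

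In the remaining case, $O(\log Z)$ bisection steps give $\lambda_-<\lambda_+\le\lambda_-+\sigma$ whose outputs satisfy $\pi_->1\ge\pi_+$. Choose $s\in[0,1]$ with $s\pi_-+(1-s)\pi_+=1$. Return the same convex combination of the two outputs $(\theta,f,b,\alpha)$. It is feasible by convexity, and
$$s\lambda_-(\pi_--1)+(1-s)\lambda_+(\pi_+-1)=-(\lambda_+-\lambda_-)(1-s)(1-\pi_+)\ge-\sigma.$$
Since $\mathcal O$ is convex and $\underline{\mathcal O}$ is concave, averaging (6) bounds the gap by $\frac52\sigma\le\epsilon$. The costs (a) and (b) follow from Theorem 2, and (c) follows from Proposition 7. ∎

## 3 Convex quadratically constrained program

From here on, $x$ and $y$ are vectors in $\mathbb R^n$, unrelated to the training data. Let
$$q_k(x)=\tfrac12x^{\mathsf T}A_kx+b_k^{\mathsf T}x+c_k,\qquad A_k\succeq0,\qquad k=0,\dots,m.$$
Throughout, $U\ge1$ bounds all $\|A_k\|_2$, $\|b_k\|_2$ and $|c_k|$. Also $m\ge1$, $R\ge1$ and $\epsilon\in(0,1]$. Unless limits are shown, $k$ ranges over $1,\dots,m$. For $I\subseteq\{1,\dots,m\}$, consider
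$$\text{minimise}\quad q_0(x)+\frac12\sum_{k\notin I}[q_k(x)]_+^2\qquad\text{subject to}\quad q_k(x)\le0\quad(k\in I).\tag{7}$$
The choice $I=\{1,\dots,m\}$ is the general convex QCQP.

**Theorem 2.** *Suppose that (7) is feasible and that one of its constraints is $\|x\|_2^2-R^2\le0$. A deterministic algorithm returns a point with $q_k(x)\le\epsilon$ for all $k\in I$ and objective value at most the optimum plus $\epsilon$. It uses $O(mn^2)$ memory and*
$$O\Big(\big(mn^2\log^8(2m)+n^\omega\log^5(2m)\big)\log\frac{2mRU}\epsilon\Big)\tag{8}$$
*operations.*

It suffices to treat the unconstrained function
$$F(x)=q_0(x)+\frac12\sum_k[q_k(x)]_+^2.$$

**Theorem 3.** *If $F$ has a minimiser $x^*$ with $\|x^*\|_2\le R$, then a point with $F(x)\le F(x^*)+\epsilon$ can be found within the bounds of Theorem 2.*

To deduce Theorem 2, set $W=6mU^2R^4$ and $M^2=4W/\epsilon^2$. Add the penalty $\frac12\sum_{k\in I}[Mq_k]_+^2$ to the objective of (7) and drop the constraints. The infimum of the penalised function is at most the optimal value $\mathrm{OPT}$ of (7).

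Consider any $x$ with penalised value at most $\mathrm{OPT}+\epsilon$, and put $V=\max_{k\in I}[q_k(x)]_+$. Then $\|x\|_2\le R+V$, so $q_0(x)\ge-U(1+R+V)$. Moreover, $|q_k|\le3UR^2$ on the ball of radius $R$, which bounds $\mathrm{OPT}$. These estimates give $\frac12M^2V^2\le W(1+V)$, that is, $2V^2\le\epsilon^2(1+V)$. Hence $V\le\epsilon$.

This sublevel set is therefore nonempty and compact. It contains a minimiser of norm at most $R+1$, and all its points meet the requirements of Theorem 2. The penalised problem has data polynomial in $mRU/\epsilon$, so Theorem 3 gives the cost (8).

### 3.1 Smoothed objective function

For a parameter $t>0$, replace $\frac t2[q_k]_+^2$ by
$$\phi_k(x)=\max_{w>0}\Big\{wq_k(x)-\frac{w^2}{2t}+\log w\Big\}.$$
The maximiser $w_k(x)$ is the positive root of
$$w/t-1/w=q_k(x).\tag{9}$$
It plays the role of a kernel weight. With $\nu_k=(1/t+1/w_k^2)^{-1}$, differentiation gives
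$$\nabla\phi_k=w_k\nabla q_k,\qquad\nabla^2\phi_k=w_kA_k+\nu_k\nabla q_k\nabla q_k^{\mathsf T}.\tag{10}$$
Write $\|\cdot\|_{k,x}$ for the seminorm defined by $\nabla^2\phi_k(x)$, and put
$$E_k(x,y)=\frac t2[q_k(y)]_+^2-w_k(x)q_k(y)+\frac{w_k(x)^2}{2t}+\frac{w_k(x)}2\|y-x\|_{A_k}^2.$$
The next theorem and its corollary are proved in Appendix A.1.

**Theorem 4.** *Let $1\le k\le m$ and $h=y-x$.*

*(a) If $\|h\|_{k,x}\le\tau<1$, then $\nabla^2\phi_k(y)\succeq(1-\tau)^2\nabla^2\phi_k(x)$ and*
$$\|\nabla\phi_k(y)-\nabla\phi_k(x)-\nabla^2\phi_k(x)h\|^*_{k,x}\le\frac{\tau^2}{1-\tau}.$$

*(b) Let primes refer to the parameter $t'=(1+\beta)t$, where $\beta>0$. At every point, $w_k\le w_k'\le(1+\beta)w_k$ and $\nabla^2\phi_k'\succeq\nabla^2\phi_k$. Moreover,*
$$\|(1+\beta)\nabla\phi_k-\nabla\phi_k'\|^*_{\nabla^2\phi_k'}\le\beta.$$

*(c) $\ \frac t2[q_k(y)]_+^2-\frac t2[q_k(x)]_+^2\ge\nabla\phi_k(x)^{\mathsf T}h+E_k(x,y)-1$.*

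*(d) With $E_k=E_k(x,y)$,*
$$w_k(x)\|h\|_{A_k}^2\le2E_k,\qquad\|h\|_{k,x}\le\tfrac32+E_k,\qquad w_k(x)\le\max(2,E_k)\,w_k(y).$$

The algorithm also maintains a nonnegative quadratic regulariser $\Omega$ with Hessian $K\succ0$. Put $\phi_0=tq_0+\Omega$. We call $x$ **$\zeta$-central** if there are vectors $g_0,\dots,g_m$, called *witnesses*, such that
$$\sum_{k=0}^mg_k=0,\qquad\|g_0-\nabla\phi_0(x)\|_{0,x}^*\le\zeta\sqrt m,\qquad\|g_k-\nabla\phi_k(x)\|^*_{k,x}\le\zeta\quad(k\ge1).$$

**Corollary 5.** *If $x$ is $\frac12$-central, then for every $y$,*
$$tF(x)+\Omega(x)+\frac12\sum_kE_k(x,y)\le tF(y)+\Omega(y)+2m.$$

### 3.2 Iterative minimisation algorithm

Let $T=2^{L-1}$ be the smallest power of two that is at least $\sqrt m$. Define
$$\gamma=\frac1{100L^5},\qquad\beta=\frac\gamma{16},\qquad\delta=6L\gamma.$$
Section 4 provides a procedure Recentre. Given a $\gamma$-central point and its witnesses, it returns a $\gamma/2$-central point and its witnesses, for the same $t$ and $\Omega$.

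> **Algorithm 1: Minimise $F$.**
>
> 1. Set $x=0$, $t=(\gamma/(6mRU))^2$ and $\Omega(y)=\|y\|_2^2/(2R^2)$.
> 2. Set $g_k=\nabla\phi_k(0)$ for $k\ge1$, and $g_0=-\sum_kg_k$.
> 3. While $t<4m/\epsilon$:
>    - replace $\Omega(y)$ by $(1-\beta)\Omega(y)+\frac\beta8\sum_kw_k(x)\|y-x\|^2_{A_k}$;
>    - multiply $t$ and $g_0,\dots,g_m$ by $1+\beta$;
>    - replace $(x,g)$ by Recentre$(x,g)$.
> 4. Return $x$.

The regulariser retains a fraction of the recent composite matrices $\sum_kw_kA_k$. This keeps the curvature from collapsing when some weights become small. As Section 4.3 shows, one matrix can then precondition the full-rank part of every Hessian met during a call to Recentre.

### 3.3 Convergence analysis and stopping condition

We prove that, whenever the loop condition is tested,
$$x\text{ is }\gamma/2\text{-central with witnesses }g,\qquad\Omega(x^*)\le2m.\tag{11}$$

Initially $\Omega(x^*)\le1/2$, and (9) gives $w_k(0)\le\sqrt t+tU\le2\sqrt t$. Only $g_0$ has a nonzero error. Its dual norm is at most
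$$R\Big\|tb_0+\sum_kw_k(0)b_k\Big\|_2\le3mRU\sqrt t=\gamma/2.$$

Now assume (11). Corollary 5 with $y=x^*$ and Theorem 4(d) give
$$t\big(F(x)-F(x^*)\big)+\Omega(x)+\frac14\sum_kw_k(x)\|x^*-x\|^2_{A_k}\le4m.\tag{12}$$
All three terms are nonnegative. Let primes denote values just before the call to Recentre. Then
$$\Omega'(x^*)\le2m(1-\beta)+\frac\beta8\cdot16m=2m.$$

For $k\ge1$, Theorem 4(b) bounds the error of $g_k'$ by $(1+\beta)\gamma/2+\beta\le\gamma$. For $k=0$,
$$g_0'-\nabla\phi_0'(x)=(1+\beta)\big(g_0-\nabla\phi_0(x)\big)+2\beta\nabla\Omega(x).$$
Since $\Omega\ge0$, we have $(\|\nabla\Omega(x)\|_K^*)^2\le2\Omega(x)\le8m$. Also $\nabla^2\phi_0'\succeq(1-\beta)\nabla^2\phi_0\succeq(1-\beta)K$. The error of $g_0'$ is therefore at most
$$(1-\beta)^{-1/2}\big((1+\beta)\gamma/2+2\sqrt8\,\beta\big)\sqrt m\le\gamma\sqrt m.$$
Thus Recentre receives a $\gamma$-central point, and it restores (11).

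By (12), the returned point is $\epsilon$-optimal. The number of calls to Recentre is $O(L^5\log(2mRU/\epsilon))$.

Finally, (12) and Theorem 4(b) show that the input $x_0$ of every call satisfies
$$t\big(F(x_0)-F(x^*)\big)+\Omega(x_0)\le5m,\qquad K\succeq\frac\beta5\sum_kw_k(x_0)A_k.\tag{13}$$
Here $t$, $\Omega$, $K$ and $w_k$ are those used in that call.

## 4 Re-centring with few matrix accesses

### 4.1 Algorithm

Recentre takes $T$ steps $x_1,\dots,x_T$ from its input $x_0$. Evaluating every gradient at every step would cost $m^{3/2}n^2$. Instead, each gradient is replaced by an affine model that is refreshed only occasionally.

For $1\le j\le T$, let $\Delta(j)$ be the largest power of two dividing $j$, and set $\Delta(0)=T$. Each index $k=0,\dots,m$ has a last refresh time $a_k$, a matrix $H_k=\nabla^2\phi_k(x_{a_k})$ and a correction vector $p_k$. Its model at time $j$ is
$$\tilde g_k(x,j)=\nabla\phi_k(x_{a_k})+H_k(x-x_{a_k})+\Big(1-\frac{j-a_k}{\Delta(a_k)}\Big)p_k.$$
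At a refresh, the correction is chosen so that the current value of the model does not jump. It is then withdrawn gradually. Put
$$r(x,j)=\sum_{k=0}^m\tilde g_k(x,j),\qquad H=\sum_{k=0}^mH_k\succ0,\qquad d=\sum_{k=0}^m\frac{p_k}{\Delta(a_k)}.$$
Between refreshes, $r(x,j)$ equals $Hx-jd$ plus a constant vector.

> **Algorithm 2: Recentre$(x_0,g)$.**
>
> 1. For $k=0,\dots,m$, set $a_k=0$ and $p_k=g_k-\nabla\phi_k(x_0)$.
> 2. For $j=1,\dots,T-1$:
>    - find $x_j$ with $\|r(x_j,j)\|_H^*\le\gamma$;
>    - set $h_j=x_j-x_{j-\Delta(j)}$ and $S_j'=\{k\ge1:a_k>j-\Delta(j)\}$;
>    - set $S_j=S_j'\cup\{k\ge1:\|h_j\|_{H_k}>\delta\}$;
>    - refresh each $k\in S_j$: first set $p_k=\tilde g_k(x_j,j)-\nabla\phi_k(x_j)$, then set $a_k=j$ and update $H_k$.
> 3. As step $T$, solve $r(x_T,T)=0$ exactly. Return $x_T$ and the vectors $\tilde g_k(x_T,T)$.

### 4.2 Convergence analysis

The following theorem is proved in Appendix A.2. Quantities attached to step $j$ are taken before its refreshes.

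**Theorem 6.** *Suppose that $x_0$ is $\gamma$-central with witnesses $g$. However the points $x_j$ are chosen within the stated tolerance, the following hold.*

*(a) At each step $j\le T$, $\ \|r(x_{j-1},j)\|_H^*\le5L\gamma$.*

*(b) At each step $j<T$,*
$$\sum_{k\notin S_j'}\|h_j\|_{H_k}^2\le\Delta(j)^2\delta^2,\qquad|S_j|\le\tfrac32\Delta(j)^2.$$

*(c) Every $x_j$ is $\frac12$-central, and $x_T$ is $\gamma/2$-central with the returned witnesses.*

Since
$$\sum_{j=1}^{T-1}\Delta(j)^2\le T^2/2\le2m,\tag{14}$$
one call makes at most $3m$ refreshes.

### 4.3 Computational cost

**Maintaining the models.** A refresh costs $O(n^2)$, including the updates of $H$, $d$ and the constant part of $r$. Initialising the models and computing the final witnesses costs $O(mn^2)$.

**Finding $S_j$.** The set $S_j'$ is read from lists that group the indices by refresh time. To find the other members, keep the matrices $H_1,\dots,H_m$ at the leaves of a balanced binary tree. Each internal node stores the sum of the matrices below it.

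Temporarily set the leaves in $S_j'$ to zero. Starting from the root, evaluate the quadratic form of each visited node at $h_j$, and visit its children only if the value exceeds $\delta^2$. All matrices are positive semidefinite, so no required leaf is missed. By Theorem 6(b), at most $\Delta(j)^2$ nodes of each depth pass the test. Afterwards, insert the refreshed matrices.

An evaluation costs $O(n^2)$ and a change of leaf costs $O(Ln^2)$. By (14), the tree costs $O(Lmn^2)$ per call. It occupies $O(mn^2)$ memory.

**Finding $x_j$.** Split the Hessians as in (10) and define
$$P=H_0+\sum_k\nu_k(x_{a_k})\nabla q_k(x_{a_k})\nabla q_k(x_{a_k})^{\mathsf T},$$
so that
$$H=P+\sum_kw_k(x_{a_k})A_k.$$
A refresh changes $P$ by a matrix of rank at most two. We invert $P$ once and then maintain its inverse by the Sherman–Morrison formula. All intermediate matrices dominate $H_0\succ0$. The total cost is $O(n^\omega+mn^2)$.

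Apply Corollary 5 with $x=x_j$ and $y=x_0$. By (13), $\sum_kE_k(x_j,x_0)\le14m$. Theorem 4(d) then gives
$$w_k(x_j)\le14m\,w_k(x_0)\qquad\text{for every }j\text{ and }k.$$
The second part of (13), together with $P\succeq K$, now yields
$$P\preceq H\preceq\Big(1+\frac{70m}\beta\Big)P.\tag{15}$$

If $P\preceq H\preceq\chi P$, then $i$ iterations of conjugate gradients preconditioned by $P$ multiply the error in $\|\cdot\|_H$ by at most $2e^{-2i/\sqrt\chi}$ (Golub and Van Loan, 2013). For the system $r(x,j)=0$, this error equals $\|r(x,j)\|_H^*$. Starting from $x_{j-1}$, Theorem 6(a) shows that a reduction by the factor $5L$ suffices. This takes $O(\sqrt{m/\beta}\log(2L))$ iterations, each of cost $O(n^2)$. There are $T\le2\sqrt m$ steps, and the last is solved directly in $O(n^\omega)$ operations.

One call therefore costs
$$O\big(mn^2L^{5/2}\log(2L)+n^\omega\big).$$
This also covers the update of $\Omega$. Multiplying by the number of calls gives (8), which completes the proofs of Theorems 3 and 2. ∎

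### 4.4 Alternative implementation

With fast matrix multiplication, affine terms can be handled more cheaply than quadratic ones.

**Proposition 7.** *Suppose that $m=O(n)$ and that at most $m_1$ of $q_1,\dots,q_m$ are not affine, where $1\le m_1\le m$. Then Theorems 2 and 3 also hold with cost $\tilde O(m_1n^2+\sqrt{m_1}\,n^\omega+n^{5/2})$.*

*Proof.* The reduction of Theorem 2 to Theorem 3 preserves affine terms, so consider Theorem 3. Replace each non-affine $q_k$ by a group of $s=\lceil n/m_1\rceil$ copies of $q_k/\sqrt s$. This leaves $F$ unchanged and gives $O(n)$ terms, so $T=O(\sqrt n)$. Copies have identical states throughout, and we store only one per group.

By Theorem 6(b), at most $3\Delta(j)^2/(2s)$ groups are refreshed at step $j$. One call therefore makes $O(m_1)$ group refreshes, confined to $O(\sqrt{m_1})$ steps. Build the tree on one copy per group. After the leaves in $S_j'$ are removed, its root has value at most $\Delta(j)^2\delta^2/s$. The tree thus costs $\tilde O((m_1+T)n^2)$ per call. Test and refresh the affine terms individually, storing their Hessians in factored form. This costs $O(n^2)$ per step.

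Compute every $x_j$ exactly by maintaining $H^{-1}$. When a group is refreshed, form and invert $H$ in $O(n^\omega)$ operations. At any other step, $H$ changes by a matrix of rank $O(\Delta(j)^2)$. The Woodbury formula then updates its inverse in $O(n^2\Delta(j)^{2\omega-4})$ operations. Summing over $j$ gives $O(L(n^{5/2}+n^\omega))$. ∎

## 5 Comparison with existing approaches

The table lists bounds for solving a dense convex QCQP to high accuracy, omitting logarithms.

| Method | Operations | Case $m=n$ |
|---|---|---|
| Logarithmic barrier (Nesterov and Nemirovskii, 1994) | $\sqrt m\,(mn^2+n^\omega)$ | $n^{3.5}$ |
| Cutting planes in $x$ (Lee et al., 2015) | $mn^3$ | $n^4$ |
| Cutting planes in the multipliers (Lee et al., 2015) | $m(mn^2+n^\omega)+m^3$ | $n^4$ |
| Second-order cone formulation (Wei and Ye, 2023) | $(mn)^\omega$ or more | $n^{2\omega}$ or more |
| **Theorem 2** | $mn^2+n^\omega$ | $n^3$ |

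A convex QCQP also has an exact semidefinite relaxation. For $m=\Theta(n)$, a recent randomised algorithm solves dense semidefinite programs in $\tilde O(n^{13/4+\zeta})$ operations for each fixed $\zeta>0$ (arXiv:2612.33657). In that regime Theorem 2 reaches the input size $n^3$. Volumetric barriers reduce the number of iterations when $m\gg n$ (Anstreicher, 2004), but each iteration still reads all the matrices.

Solvers running in about matrix multiplication time are known for linear programs (Cohen et al., 2019; van den Brand, 2020), for constraints of bounded dimension (Lee et al., 2019), and for a single quadratic objective (Gu et al., 2023). These results do not cover many full-rank quadratic constraints. I know of no earlier bound of the form $\tilde O(mn^2+n^\omega)$ for that problem.

For hinge-loss MKL with ordinary linear algebra, the barrier bound is $\tilde O(\sqrt{Q+N}\,(QN^2+N^3))$. Theorem 1(a) removes the factor $\sqrt{Q+N}$.

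Several ingredients come from earlier work:

- Measuring centrality separately for each term is the principle of the robust interior-point methods cited above. The power-of-two refresh schedule is adapted from the presentation of Lee and Vempala (2021).
- Rank-one maintenance of inverses goes back to Karmarkar (1984). Nesterov and Nemirovskii (1991) combined it with iterative linear solvers.
- Equation (9) is the smoothing associated with Chen and Harker (1993).
- Proximal regularisation of interior-point methods is standard; see Pougkakiotis and Gondzio (2021).
- Search trees of matrix sums appear in Song et al. (2022).

The main new step is (15). The regulariser keeps the condition number relative to a cheaply maintained matrix at $\tilde O(m)$. Hence $O(\sqrt m)$ linear systems need only $\tilde O(m)$ matrix–vector products in total. The gradually withdrawn corrections replace the usual soft-maximum potential, so the algorithm never has to evaluate a dual norm of an individual constraint.

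## 6 Discussion and Conclusions

A dense convex QCQP can be solved at the cost of reading it and solving one linear system, up to logarithmic factors. The first term of (8) matches the size of the input. A polynomial improvement in the second would give a faster high-accuracy solver for dense positive definite systems. For elastic-net MKL, the running time is nearly linear in the size of the Gram matrices when $Q\ge N$ with the hinge loss, and when $Q\ge N^{\omega-2}$ with the square loss.

The general theorem also applies outside kernel learning. For example, it minimises the largest of $m$ least-squares losses over a ball, the group-robust regression objective studied by Manoj and Patel (2026). Once each group's normal equations have been formed, high accuracy costs a further $\tilde O(mn^2+n^\omega)$ operations.

The bounds concern exact arithmetic and do not exploit sparsity or low rank. Their logarithmic factors are large, and no practical advantage over alternating methods is claimed. Two questions are left open. The first is whether hinge-loss MKL admits the bound $\tilde O(QN^2+N^\omega)$ for $\omega<3$; Theorem 1(c) falls short of this when there are few kernels. The second is whether Theorem 2 extends to general second-order cone constraints.

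## Appendix A Proofs of theorems

The proofs are written as numbered assertions, each followed by its justification.

### A.1 Proofs of Theorem 4 and Corollary 5

In steps 1–7, drop the index $k$ and write $w=w(x)$ and $s=w^2/t$. Then $wq(x)=s-1$ and $\nu=w^2/(1+s)$.

**1.** The function $\phi$ is self-concordant: along every line, $|\phi'''|\le2(\phi'')^{3/2}$.

*Proof.* By (9), $dw/dq=\nu$ and $d\nu/dq=2\nu^3/w^3$. For a direction $h$, put $z=\sqrt\nu\,\nabla q^{\mathsf T}h$, $g=w\|h\|_A^2$ and $\chi=\sqrt\nu/w\le1$. Then $\phi''=z^2+g$ and $\phi'''=2\chi^3z^3+3\chi zg$. Expanding both sides shows that $(2|z|^3+3|z|g)^2\le4(z^2+g)^3$.

**2.** Part (a) holds.

*Proof.* By step 1 and Nesterov and Nemirovskii (1994, Theorem 2.1.1), for $\xi\in[0,1]$,
$$(1-\xi\tau)^2\nabla^2\phi(x)\preceq\nabla^2\phi(x+\xi h)\preceq(1-\xi\tau)^{-2}\nabla^2\phi(x).$$
This does not require a nonsingular Hessian. The gradient remainder is $\int_0^1(\nabla^2\phi(x+\xi h)-\nabla^2\phi(x))h\,d\xi$. Its dual norm is therefore at most
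$$\tau\int_0^1\big((1-\xi\tau)^{-2}-1\big)\,d\xi=\frac{\tau^2}{1-\tau}.$$

**3.** Part (b) holds.

*Proof.* Put $\rho=(1+\beta)w/w'$ and $s'=w'^2/t'$. Equating the two instances of (9) gives $(\rho-1)(1+\rho s')=\beta$. Hence $1\le\rho\le1+\beta/(1+s')$, and so $w\le w'\le(1+\beta)w$. It follows that $\nu'\ge\nu$, and (10) orders the Hessians. Finally,
$$(1+\beta)\nabla\phi-\nabla\phi'=(\rho-1)w'\nabla q$$
has dual norm at most $(\rho-1)w'/\sqrt{\nu'}=(\rho-1)\sqrt{1+s'}\le\beta$.

**4.** Put $v=wq(y)$ and $g=w\|h\|_A^2$, where $h=y-x$. Then $E(x,y)=J+g/2$, where
$$J=\begin{cases}(v-s)^2/(2s),&v\ge0,\\ s/2+|v|,&v\le0.\end{cases}$$
In particular, the first inequality of (d) holds.

*Proof.* The first three terms of $E$ sum to $[v]_+^2/(2s)-v+s/2$.

**5.** Part (c) holds.

*Proof.* Since $wq(y)=wq(x)+\nabla\phi(x)^{\mathsf T}h+g/2$, the left side of (c) equals
$$\nabla\phi(x)^{\mathsf T}h+E(x,y)-E(x,x).$$
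By step 4 with $v=s-1$, $E(x,x)$ is $1/(2s)$ if $s\ge1$ and $1-s/2$ otherwise. In both cases it is at most 1.

**6.** The second inequality of (d) holds.

*Proof.* By (10),
$$\|h\|_{k,x}^2=g+\frac{(v-s+1-g/2)^2}{1+s}.$$
The triangle inequality in $\mathbb R^2$ gives
$$\|h\|_{k,x}\le\sqrt{g+(1-g/2)^2}+\frac{|v-s|}{\sqrt{1+s}}.$$
The first term is at most $1+g/2$. The second is at most $\sqrt{2J}$ if $v\ge0$, and at most $\sqrt s+|v|$ otherwise. Both of these are at most $J+1/2$.

**7.** The third inequality of (d) holds.

*Proof.* Suppose that $\rho=w(x)/w(y)\ge2$, and put $s_0=w(y)^2/t$. Then $s=\rho^2s_0$ and $v=\rho(s_0-1)$. If $s_0\le1$, step 4 gives $J=\rho^2s_0/2+\rho(1-s_0)\ge\rho$. Otherwise it gives
$$J=\frac{((\rho-1)s_0+1)^2}{2s_0}\ge2(\rho-1)\ge\rho.$$
This completes the proof of Theorem 4.

**8.** Corollary 5 holds.

*Proof.* By (c), centrality and (d), for every $k\ge1$,
$$\tfrac t2[q_k(y)]_+^2-\tfrac t2[q_k(x)]_+^2\ge g_k^{\mathsf T}h+\tfrac12E_k(x,y)-\tfrac74.$$
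Since $\phi_0$ is quadratic,
$$\phi_0(y)-\phi_0(x)\ge g_0^{\mathsf T}h-\tfrac{\sqrt m}2\|h\|_{0,x}+\tfrac12\|h\|_{0,x}^2\ge g_0^{\mathsf T}h-\tfrac m8.$$
Add these inequalities and use $\sum_{k=0}^mg_k=0$. ∎

### A.2 Proof of Theorem 6

Put $\tau=L\delta=6L^2\gamma$. The choice of $\gamma$ gives
$$\tau\le0.06,\qquad2\gamma\le\tau/3,\qquad\tau^2=0.36\,\gamma/L.\tag{16}$$
For $0\le i<T$, the *chain* of $i$ is obtained by repeatedly applying $i\mapsto i-\Delta(i)$ until reaching 0. Each application clears the lowest nonzero binary digit. A chain therefore has at most $L$ elements, including its endpoints.

**1.** At step $j$, every $k$ satisfies $a_k<j\le a_k+\Delta(a_k)$, and $a_k$ belongs to the chain of $j-1$.

*Proof.* This is clear if $a=a_k=0$. Otherwise let $i=a+\Delta(a)$. Then $\Delta(i)\ge2\Delta(a)$, so $a>i-\Delta(i)$. If $i<j$, the index $k$ would have belonged to $S_i'$ and been refreshed at time $i$, a contradiction. Hence $a\le j-1<a+\Delta(a)$. Since $\Delta(a)$ divides $a$, clearing low digits of $j-1$ leads to $a$.

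**2.** We prove the following by induction on $j$:

- (i) $\|x_j-x_{j-1}\|_H\le\delta$.
- (ii) $\|x_j-x_{a_k}\|_{H_k}\le\tau$ for $k\ge1$.
- (iii) Part (b) holds at step $j$, if $j<T$.
- (iv) After step $j$, if $k\ge1$ and $\Delta(a_k)=2^{-i}T$, then $\|p_k\|_{H_k}^*\le(1+i/L)\gamma\le2\gamma$.

Assertion (iv) holds initially because $x_0$ is $\gamma$-central. In steps 3–6, assume (i)–(iv) for all earlier steps.

**3.** Part (a) and assertion (i) hold.

*Proof.* By step 1, the times $a_k$ take at most $L$ values. At most $\frac32\Delta(a)^2$ indices $k\ge1$ have $a_k=a$. This follows from (iii) if $a>0$, and from $m\le T^2$ if $a=0$. Apply (1) to each of these groups, and use (iv) and $\|p_0\|^*_{H_0}\le\gamma\sqrt m$. This gives
$$\|d\|_H^*\le2\gamma L\sqrt{3/2}+\gamma\le2.5L\gamma+\gamma.$$

The refreshes at step $j-1$ leave $r(x_{j-1},j-1)$ unchanged. By (ii) and Theorem 4(a), the new $H$ dominates $(1-\tau)^2$ times the old one. Therefore $\|r(x_{j-1},j-1)\|^*_H\le1.1\gamma$. For $j=1$ this residual is zero.

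Since $r(x_{j-1},j)=r(x_{j-1},j-1)-d$, part (a) follows. Finally, $H(x_j-x_{j-1})=r(x_j,j)-r(x_{j-1},j)$. The step thus has length at most $\gamma+5L\gamma\le\delta$.

**4.** Assertion (ii) holds.

*Proof.* By step 1, $x_{j-1}-x_{a_k}$ is a sum of at most $L-1$ vectors $h_i$ with $a_k<i<j$. The index $k$ was not refreshed at these times, so $\|h_i\|_{H_k}\le\delta$. Add the last step, using (i) and $H_k\preceq H$.

**5.** Assertion (iii) holds.

*Proof.* The matrices $H_k$ with $k\notin S_j'$ were the same during steps $j-\Delta(j)+1,\dots,j$. At each of those steps their sum was dominated by $H$. Assertion (i) and the triangle inequality give the first inequality of (b). Consequently $|S_j\setminus S_j'|\le\Delta(j)^2$.

The elements of the chain of $j-1$ that exceed $j-\Delta(j)$ are the numbers $j-2^i$ with $2^i<\Delta(j)$. They satisfy $\Delta(j-2^i)=2^i$. By step 1 and the induction hypothesis,
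$$|S_j'|\le\sum_{2^i<\Delta(j)}\tfrac32\,4^i\le\tfrac12\Delta(j)^2.$$

**6.** Assertion (iv) holds.

*Proof.* Suppose that $k$ is refreshed at step $j$, and let $a$ be its previous refresh time. Put $\xi=1-(j-a)/\Delta(a)$, which lies in $[0,1]$ by step 1. By (ii) and Theorem 4(a), the new correction has dual norm, with respect to the new Hessian, at most
$$\frac1{1-\tau}\Big(\xi\|p_k\|^*_{H_k}+\frac{\tau^2}{1-\tau}\Big)\le\xi\|p_k\|^*_{H_k}+2\tau^2\le\xi\|p_k\|^*_{H_k}+\frac\gamma L.$$
The inequalities use (16) and $\|p_k\|^*_{H_k}\le2\gamma$.

If $j=a+\Delta(a)$, then $\xi=0$ and the bound is at most $\gamma$. Otherwise $a<j<a+\Delta(a)$, so $\Delta(j)<\Delta(a)$. The integer $i$ in (iv) then increases by at least one, which absorbs the term $\gamma/L$. This completes the induction.

**7.** Every $x_j$ is $\frac12$-central.

*Proof.* Let $\hat x$ solve $r(\hat x,j)=0$, so that $\|\hat x-x_j\|_H\le\gamma$. The vectors $\tilde g_k(\hat x,j)$ sum to zero, and we use them as witnesses for $x_j$. For $k\ge1$, assertions (ii) and (iv) and Theorem 4(a) bound the error by
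$$\frac1{1-\tau}\Big(\gamma+2\gamma+\frac{\tau^2}{1-\tau}\Big)\le4\gamma.$$
Since $\phi_0$ is quadratic, its error is at most $\gamma+\gamma\sqrt m$. Both bounds suffice because $\gamma\le1/100$.

**8.** The point $x_T$ is $\gamma/2$-central with the returned witnesses.

*Proof.* Every $a<T$ satisfies $a+\Delta(a)\le T$. By step 1, all corrections therefore vanish at time $T$. The returned vectors sum to zero, and the one with index 0 has no error. By (ii), Theorem 4(a) and (16), each other error is at most $\tau^2/(1-\tau)^2\le\gamma/2$. ∎
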